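\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\newcommand{\pf}[1]{\bigskip\noindent{\em Proof for #1:}}
\newcommand{\done}{\hfill$\square$}

\title{Asymptotically Optimal Probing for the Displaced Traces of a Hermitian Lattice Matrix with Exponential Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probing estimates the trace of a matrix $B=A^{-1}$ on a $d$-dimensional lattice from its products with vectors derived from a coloring. Switzer et al.\ \cite{SSRLO} extended it to the displaced traces $\sum_x B_{x,x+p}$ of Lattice QCD, and bounded the number of colors from below by the size of a clique. For probing distance $k$ and $p=0$, the clique has about $\omega_k=\vol(K)(k/2)^d$ nodes, where $K$ is the unit ball of the norm in use. For large $k$, colorings exceed this bound by at least the reciprocal of the packing density of $K$. A coloring that serves all displacements up to $k$ loses another factor $2^d$.

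We show that both losses can be avoided for Hermitian matrices. Fix the dimension, the norm, a decay rate $\mu>0$, and $0<\eps<1$. Let $k$ be large, let the torus have $N$ nodes and side at least a large constant times $k$, and suppose $|B_{xy}|\le e^{-\mu\|y-x\|}$. Then $(1+\eps)\omega_k$ products with complex vectors give unbiased estimates of all traces with $\|p\|\le k$, each with variance at most $Ne^{-2\mu k}$. With $(1-\eps)\omega_k$ products, no adaptive randomized algorithm guarantees this accuracy on this class, even for $p=0$. The upper bound also applies to $\gamma_5$-Hermitian matrices under spin-color dilution. For matrices that have no symmetry and vanish beyond distance $k$, we find the asymptotic trade-off between products with $B$ and with $B^*$ for computing all the traces exactly. For such matrices, with the $L_1$ norm, $d\ge2$, one displacement $p$ along an axis, and $k-p$ large, the clique bound of \cite{SSRLO} gives the cost of exact computation to within a factor $e+\eps$.
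\end{abstract}

\section{Introduction}
\label{sec:intro}

Many computations in lattice quantum chromodynamics (LQCD) reduce to sums of elements of $B=A^{-1}$, where $A$ is a sparse operator on a four-dimensional torus. The ordinary trace is one such sum. Calculations of parton functions also call for the displaced traces
\begin{equation}
 T_p(B)=\sum_x B_{x,x+p},
\end{equation}
for a range of displacements $p$ that includes $p=0$ \cite{SSRLO}. The matrix $B$ cannot be stored, and each product $Bv$ costs a linear solve. The basic question is therefore how many products are needed to obtain these traces to a given accuracy.

Hutchinson's estimator \cite{Hutchinson} averages $z^*Bz$ over noise vectors $z$, and every off-diagonal element of $B$ adds to its variance. Probing \cite{TangSaad} takes advantage of the decay of these elements. It restricts each vector to one class of a distance-$k$ coloring, so that only elements beyond distance $k$ remain. Frommer et al.\ \cite{FSS,FRS} showed that, under exponential decay, the error is then exponentially small in $k$ and the variance is at most linear in the number of nodes. Much effort has gone into the choice of coloring, from hierarchical probing \cite{HP} to the recent multiplier-based schemes \cite{Papace}.

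Switzer, Stathopoulos, Romero, Laeuchli, and Orginos \cite{SSRLO} adapted probing to a displacement by coloring with respect to displaced neighborhoods. They exhibited cliques that bound the number of colors from below, and their greedy colorings can be several times larger than these cliques. They also found that a coloring made for one displacement clears a shorter distance for the others. They asked how far the number of colors can be reduced, how it depends on the size of the torus, and what happens when the decay follows the $L_2$ distance.

Within the class of colorings, these questions lead to packing problems. However, the cost of the computation is the number of solves, and the vectors need not come from a coloring. The known lower bounds for general algorithms concern matrices without lattice structure \cite{WWZ,Hutchpp} or the recovery of individual elements \cite{Amsel}, so they do not say how much could be gained.

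In this paper we determine the optimal number of products, including the leading constant, for Hermitian matrices with exponential decay on large tori. The answer holds in every dimension and for every norm. It is the size of the clique for $p=0$, and the same products serve all displacements up to the probing distance (Theorems \ref{thm:variance} and \ref{thm:minimax}). For the $L_2$ norm in four dimensions and large $k$, every coloring needs more than $1.54$ times as many vectors for $p=0$, and more than $24$ times as many to clear all these displacements. For the $L_1$ and $L_2$ norms, both ratios grow exponentially with $d$. Our vectors are plane waves multiplied by polynomials, and we use each product both as a column and as a row. The results are asymptotic, and we do not claim a speedup at present lattice sizes.

Section \ref{sec:background} fixes notation and describes the limits of earlier methods. Section \ref{sec:poly} develops polynomial probing and the lower bounds. Section \ref{sec:compare} compares the costs of the methods, and Section \ref{sec:conclusion} lists open problems. All proofs are in Appendix A.

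\section{Background}
\label{sec:background}

Let $\LL=(\Z/L\Z)^d$ be the torus with $N=L^d$ nodes. Fix a norm $\|\cdot\|$ on $\R^d$ with unit ball $K$. The norm of an element of $\LL$ is the least norm of its integer representatives. We write
\begin{equation}
 K_k=\{s\in\Z^d:\|s\|\le k\},\qquad \omega_k=\vol(K)\,(k/2)^d .
\end{equation}
Thus $|K_{k/2}|\sim\omega_k$ and $|K_k|\sim 2^d\omega_k$. For the $L_1$ norm, $\omega_k=k^d/d!$.

Matrices and vectors are complex and, unless stated otherwise, indexed by $\LL$. A matrix has \emph{range $k$} if $B_{xy}=0$ whenever $\|y-x\|>k$. We put $\langle M,B\rangle=\sum_{x,y}M_{xy}B_{xy}$. For $\mu>0$ we consider two forms of decay,
\begin{align}
 |B_{xy}|&\le e^{-\mu\|y-x\|} &&\text{for all } x,y\in\LL, \label{eq:decay}\\
 \frac1N\sum_x|B_{x,x+s}|^2&\le e^{-2\mu\|s\|} &&\text{for all } s\in\LL. \label{eq:msdecay}
\end{align}
The first implies the second. Our upper bound on the variance needs only \eqref{eq:msdecay}, and our lower bound holds even under \eqref{eq:decay}.

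An \emph{algorithm} learns about $B$ only through matrix-vector products. Each vector, and the final output, may be any measurable function of the earlier products and, in the randomized case, of a random seed.

The letter $C$ denotes constants that depend on $d$, the norm, and fixed parameters such as $\mu$ and $\eps$, but not on $k$, $L$, $p$, or $B$. A statement holds \emph{for large $k$ and $L/k$} if it holds whenever $k\ge C$ and $L\ge Ck$. No divisibility condition is placed on $L$. Throughout, $0<\eps<1$.

\subsection{Probing with Displacements}

A coloring \emph{clears distance $k$ for $p$} if no two distinct nodes $y,y'$ of the same color satisfy $\|y-y'+p\|\le k$. This is the condition used in \cite{SSRLO}. It ensures that the estimator of $T_p$ contains no unwanted element $B_{xy}$ with $\|y-x\|\le k$. For $p=0$ and independent noise that is uniform on $\{\pm1,\pm\ii\}$, the variance is the sum of $|B_{xy}|^2$ over the ordered pairs of distinct nodes with equal colors.

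Consider the $L_1$ norm, $d\ge2$, and a displacement $pe_1$ along the first axis, with integers $0\le p<k$. For even $r$, let $c_d(r)$ be the size of the $L_1$ ball of radius $r/2$ in $\Z^d$. For odd $r$, let it be the size of the union of two balls of radius $(r-1)/2$ with adjacent centers. The clique bound of \cite{SSRLO} can then be written as
\begin{equation}
 \omega(p,k)=c_d(k-p)+2p\,c_{d-1}(k-p), \qquad\text{where } c_d(r)\sim r^d/d!.
 \label{eq:clique}
\end{equation}

\subsection{Colorings and Packings}

Each color class is the set of centers of a packing, a connection that goes back to Golomb and Welch \cite{GW}. Let $\Delta$ be the largest density of a packing of $\R^d$ by translates of $K$, and write $\Delta_d$ for its value in the $L_1$ norm. We record the consequences for later comparison.

\begin{proposition}
\label{prop:color}
The following hold for large $k$ and $L/k$.
\begin{itemize}
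\item[(a)] A coloring with at most $(1-\eps)\omega_k/\Delta$ colors has at least $N/(Ck)^d$ pairs of equally colored nodes at distance at most $(1-\frac{\eps}{2d})k$.
\item[(b)] A coloring that clears distance $k$ for all $p\in K_k$ has at least $(1-\eps)2^d\omega_k/\Delta$ colors.
\item[(c)] In the setting of \eqref{eq:clique}, if $k-p\ge C$, a coloring that clears distance $k$ for $pe_1$ has at least $(1-\eps)\omega(p,k)/(\Delta_d+\Delta_{d-1})$ colors.
\end{itemize}
\end{proposition}

For a coloring as in (a), the variance on the matrix $B_{xy}=e^{-\mu\|y-x\|}$ exceeds $Ne^{-2\mu k}$ by a factor exponential in $k$. Averaging over polynomially many noise vectors cannot make up for this factor. For the $L_2$ norm, $\Delta<1$ when $d\ge2$ and $\Delta<0.648$ when $d=4$ \cite{CE}. For the $L_1$ norm, $\Delta_d<1$ when $d\ge3$ \cite{GW}. In both norms the density is exponentially small in $d$ \cite{CE,FFV}.

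\subsection{Recovering the Whole Band}

All displaced traces of a matrix of range $k$ can also be found by recovering the matrix. Amsel et al.\ \cite{Amsel} do this with $|K_k|$ Gaussian vectors, and show that $O(|K_k|)$ vectors suffice for approximate recovery when the matrix is not exactly sparse. Symmetry can reduce the cost of recovery \cite{PT}, but only by a factor of two. Indeed, a Hermitian matrix of range $k$ has $N|K_k|$ real parameters, while a product returns $2N$ real numbers. Recovery therefore needs at least $|K_k|/2\sim2^{d-1}\omega_k$ products.

\subsection{Products with the Adjoint}
\label{subsec:adjoint}

Our main estimators use both $Bv$ and $B^*v$. For Hermitian $B$ these coincide. In LQCD each node carries twelve spin-color components, and $A^*=\gamma_5A\gamma_5$, where the Hermitian involution $\gamma_5$ acts on those components only. With spin-color dilution, as in \cite{SSRLO}, one computes $B(v\otimes I_{12})$ for each probing vector $v$. Then
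\[
 B^*(v\otimes I_{12})=\gamma_5\,B(v\otimes I_{12})\,\gamma_5
\]
requires no further solves. Our upper bounds for Hermitian matrices therefore apply to each of the $144$ scalar components of such a matrix, at the usual cost of twelve solves per vector.

\section{Probing with Polynomials}
\label{sec:poly}

Suppose that $B$ has range $k$, and that a function $F$ equals $1$ at $p$ and $0$ on the rest of $K_k$. Ignore the periodic boundary for the moment. Then
\begin{equation}
 T_p(B)=\sum_{x,y}F(y-x)B_{xy}.
 \label{eq:filter}
\end{equation}
A periodic coloring corresponds to a periodic $F$. Suppose instead that $F$ is a polynomial of degree $2a$. Every monomial $x^\alpha y^\beta$ of $F(y-x)$ has $|\beta|\le a$ or $|\alpha|\le a$. In the first case its contribution to \eqref{eq:filter} can be read from the product of $B$ with the vector $(y^\beta)_y$. In the second it can be read from the product of $B^*$ with $(x^\alpha)_x$.

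The polynomial $F$ has about $(2a)^d/d!$ coefficients, but only about $a^d/d!$ vectors are used. The ratio $2^d$ is also the asymptotic ratio of $|K_k|$ to $\omega_k$. So we reach the clique bound if almost every coefficient of $F$ can be made to meet one interpolation condition. This way of splitting a polynomial is known from the bound of Bernardi and Ranestad on cactus rank \cite{BR} and from the lemma of Croot, Lev, and Pach \cite{CLP}. For the $L_1$ norm and open boundaries it gives an explicit result.

\begin{theorem}
\label{thm:open}
Let $k\ge0$ be an integer, and let $B$ be a Hermitian matrix indexed by a finite subset of $\Z^d$, with $B_{xy}=0$ for $\|y-x\|_1>k$. The products of $B$ with the $\binom{k+d}{d}$ monomials of degree at most $k$ determine $T_p(B)$ for every $p$.
\end{theorem}

Three obstacles separate this from an estimator for a decaying matrix. A single polynomial does not fit other norms, and its high degree amplifies the elements beyond distance $k$. Polynomials are not periodic. Finally, multiplying the vectors by independent noise would change the traces with $p\ne0$. We remove these obstacles in turn.

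\subsection{Frequencies}

We keep the degree fixed and use many plane waves. A polynomial of degree $u$ has about $u^d/d!$ coefficients, so for large $u$ the number of frequencies below is nearly the least possible.

\begin{lemma}
\label{lem:interp}
Fix $\eta>0$ and an integer $u\ge1$. For large $k$ there are frequencies $\xi_0,\ldots,\xi_{n-1}\in\R^d$, with $n\le(1+\eta)\,d!\vol(K)(k/u)^d$, that have the following property. For each $p\in K_k$ there are polynomials $g_j$ of degree at most $u$ such that the functions $F_j(s)=e^{\ii\xi_j\cdot s}g_j(s/k)$ satisfy
\begin{equation}
 \sum_jF_j(s)=\delta_{sp}\qquad\text{for all } s\in K_k.
 \label{eq:interp}
\end{equation}
The absolute values of all coefficients of all the $g_j$ sum to at most $C$.
\end{lemma}

The proof cuts $K_k$ into simplices after rescaling and gives each simplex its own frequency. The cutting step is a form of Dumnicki's method for interpolation at multiple points \cite{Dumnicki}; see \cite{Paul} for higher dimensions.

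\subsection{Blocks and Seams}
\label{subsec:blocks}

We divide the torus into blocks and use local coordinates in each. Near a cut between blocks, extra vectors are needed to tell the two sides apart. If all frequencies had the same cuts, this would multiply the cost by a constant. We therefore stagger the cuts, so that many frequencies can share each extra vector.

Let $\kappa,R\ge1$ be integers with $L\ge16R\kappa$, and put $Q=\{-\kappa,\ldots,\kappa\}^d$ and $\nu=\lfloor L/(8R\kappa)\rfloor\ge2$. Since $4\kappa\le L/(2\nu R)\le6\kappa$, we can place $2\nu R$ cuts on edges of the cycle $\Z/L\Z$ with all gaps between $4\kappa$ and $6\kappa$. Number them consecutively. For an index $j$, the \emph{$j$-cuts} are those whose number is congruent to $j$ modulo $R$. They divide the cycle into $2\nu$ arcs, which we label $0$ and $1$ alternately.

A \emph{$j$-block} is a product of $d$ such arcs, and it carries a label in $\{0,1\}^d$. Let $x^{(j)}\in\{0,\ldots,6R\kappa\}^d$ be the position of $x$ relative to the first corner of its $j$-block. Let $S_{j,i}$ be the set of nodes whose $i$th coordinate is among the $2\kappa$ nearest values on either side of some $j$-cut.

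Suppose we are given functions $f_{j\alpha}$ on $\Z^d$, where $0\le j<n$ and $\alpha$ takes $q$ values. The \emph{main vectors} are $\psi_{j\alpha}(x)=f_{j\alpha}(x^{(j)})$. Divide the indices $j$ into $\lceil n/R\rceil$ batches of at most $R$ consecutive indices. For each batch $J$, index $\alpha$, direction $i$, and label $l\in\{0,1\}^d$, we add the \emph{seam vector}
\begin{equation}
 x\longmapsto\sum_{j\in J}\psi_{j\alpha}(x)\,\mathbf 1[x\in S_{j,i}]\,\mathbf 1[\text{the $j$-block of $x$ has label } l].
 \label{eq:seam}
\end{equation}
The resulting list has $q(n+d2^d\lceil n/R\rceil)$ vectors.

\begin{lemma}
\label{lem:seam}
If a $j$-block $D$ meets the cube $x+Q$, then for each $\alpha$ some vector $v[x,j,\alpha,D]$ of the list agrees with $\mathbf 1_D\psi_{j\alpha}$ on $x+Q$. Every nonzero entry of a listed vector is an entry of a main vector.
\end{lemma}

We set $v[x,j,\alpha,D]=0$ when $D$ misses $x+Q$, so that the agreement holds for every block.

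\subsection{Polynomial Probing Algorithm}
\label{subsec:alg}

Take the frequencies of Lemma \ref{lem:interp}, let $\kappa$ be the least integer with $K_k\subseteq Q$, and let $R=\lceil d2^{d+1}/\eta\rceil$. For a fixed degree $a$, let $V_a$ be the list built from
\[
 f_{j\alpha}(z)=e^{\ii\xi_j\cdot z}(z/k)^\alpha,\qquad|\alpha|\le a.
\]
Its entries are bounded by $C$, and it does not depend on $p$. Since $\binom{a+d}{d}\le(a+d)^d/d!$, for large $k$ we have
\begin{equation}
 |V_a|\le(1+\eta)^2\vol(K)\,k^d\Big(\frac{a+d}{u}\Big)^d.
 \label{eq:count}
\end{equation}

We describe the estimator with weights, which will be needed to remove the bias. For each $j$, let $w_j$ be a function on $\LL$ that is a polynomial in $x^{(j)}$ of degree at most $t$ on every $j$-block. Let $a+b\ge u+t$.

Suppose that $x$ and $y=x+s$, with $s\in Q$, lie in the $j$-blocks $D$ and $D'$. In each direction their arcs are equal or consecutive, and there are at least four arcs. Hence $s=y^{(j)}-x^{(j)}+o$, where the offset $o$ depends only on $(D,D')$ and $\|o\|_\infty\le6R\kappa$. Expanding in monomials gives
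\begin{equation}
 w_j(x)F_j(s)=\sum_{|\alpha|+|\beta|\le u+t}c^{jDD'}_{\alpha\beta}\;\overline{\psi_{j\alpha}(x)}\,\psi_{j\beta}(y).
 \label{eq:expand}
\end{equation}
The estimator is the following sum over all $j$ and all such pairs of blocks:
\begin{equation}
\begin{split}
 \sum_{j,D,D'}\Big(&\sum_{\alpha,\,|\beta|\le a}c^{jDD'}_{\alpha\beta}\sum_{x\in D}\overline{\psi_{j\alpha}(x)}\,\big(B\,v[x,j,\beta,D']\big)_x\\
 +&\sum_{\alpha,\,|\beta|>a}c^{jDD'}_{\alpha\beta}\sum_{y\in D'}\psi_{j\beta}(y)\,\overline{\big(B^*v[y,j,\alpha,D]\big)_y}\Big).
\end{split}
\label{eq:estimator}
\end{equation}
Since $|\beta|>a$ forces $|\alpha|\le b$, it uses only the products of $B$ with $V_a$ and of $B^*$ with $V_b$. It is linear in $B$, so it equals $\langle M,B\rangle$ for some matrix $M$. By Lemma \ref{lem:seam} and \eqref{eq:expand},
\begin{equation}
 M_{x,x+s}=\sum_jw_j(x)F_j(s)\qquad\text{for all } x\in\LL,\ s\in Q.
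 \label{eq:near}
\end{equation}
With all $w_j=1$, this yields the following.

\begin{theorem}
\label{thm:exact}
Fix $\sigma\in[0,1]$. For large $k$ and $L/k$, all displaced traces of a matrix $B$ of range $k$ can be computed exactly, with vectors chosen in advance, from
\begin{itemize}
\item[(a)] at most $(1+\eps)\omega_k$ products, if $B$ is Hermitian;
\item[(b)] at most $(\sigma^d+\eps)\vol(K)k^d$ products with $B$ and $((1-\sigma)^d+\eps)\vol(K)k^d$ products with $B^*$, if $B$ is arbitrary.
\end{itemize}
Each trace is obtained as $\langle M,B\rangle$ with $|M_{xy}|\le C$ for all $x,y$.
\end{theorem}

The last statement means that elements beyond distance $k$, if present, are amplified by at most a constant.

\subsection{Removing the Bias}

LQCD requires unbiased estimates. We also want a variance of order $N$, whereas the squared error of a deterministic estimator can be of order $N^2$. To achieve both, we multiply all the vectors by one random quadratic phase,
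\begin{equation}
 \zeta_x=e^{2\pi\ii\varphi(x)/L},\qquad \varphi(x)=\sum_i\theta_ix_i+\sum_{i\le i'}\tau_{ii'}x_ix_{i'},
 \label{eq:chirp}
\end{equation}
where the $\theta_i$ are uniform modulo $L$ and the integers $\tau_{ii'}$ are small compared with $L$. This amounts to probing $B'_{xy}=\overline{\zeta_x}B_{xy}\zeta_y$, and
\begin{equation}
 T_p(B)=\sum_xw(x)B'_{x,x+p},\qquad w(x)=\zeta_x\overline{\zeta_{x+p}}.
 \label{eq:weight}
\end{equation}
The linear part of $\varphi$ gives the unwanted terms mean zero, and the quadratic part makes distant terms cancel. The weight $w$ is a slowly varying plane wave, so it is very close to a polynomial on each block. One additional noise vector corrects for the difference. This leads to our main upper bound.

\begin{theorem}
\label{thm:variance}
Fix $\mu>0$. For large $k$ and $L/k$, there is a random list of at most $(1+\eps)\omega_k$ vectors $v$, independent of $B$ and $p$, with the following property. From the products $Bv$ and $B^*v$ one can form, for every $p\in K_k$, an estimate $\widehat T_p$ that is linear in $B$ and satisfies $\EE\widehat T_p=T_p(B)$ for all $B$. If $B$ satisfies \eqref{eq:msdecay}, then
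\[
 \EE\,|\widehat T_p-T_p(B)|^2\le Ne^{-2\mu k}.
\]
For Hermitian $B$, the total cost is at most $(1+\eps)\omega_k$ products.
\end{theorem}

\subsection{Lower Bounds on the Number of Products}

The cliques of \cite{SSRLO} were introduced to bound the number of colors. The clique for $p=0$ in fact constrains every algorithm. With fewer vectors than it has nodes, there is a nonzero $f$ supported on it and orthogonal to all of them, and the matrix $ff^*$ goes undetected. Using two balls of different radii shows that the whole trade-off in Theorem \ref{thm:exact} is sharp.

\begin{theorem}
\label{thm:exactlower}
Let $k$ and $L/k$ be large. A deterministic algorithm that returns $T_0(B)$ for every Hermitian $B$ of range $k$ needs at least $|K_{k/2}|$ products. If a deterministic algorithm returns all displaced traces of every matrix of range $k$, using at most $m$ products with $B$ and $m'$ with $B^*$, then
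\[
 m^{1/d}+(m')^{1/d}\ge\vol(K)^{1/d}k-C.
\]
\end{theorem}

Placing such a matrix $ff^*$ in many disjoint cliques gives the converse of Theorem \ref{thm:variance}.

\begin{theorem}
\label{thm:minimax}
Fix $\mu>0$, and let $k$ and $L/k$ be large. Consider any algorithm, possibly adaptive, randomized, and biased, that uses at most $(1-\eps)\omega_k$ products and returns $\widehat T$. There is a Hermitian $B$ satisfying \eqref{eq:decay} for which
\[
 \EE\,|\widehat T-T_0(B)|^2\ \ge\ \frac{N}{(Ck)^{3d}}\,e^{-2\mu(1-\frac{\eps}{2d})k}\ >\ Ne^{-2\mu k}.
\]
\end{theorem}

Solving $(1\pm\eps)\omega_k=m$ for $k$ and letting $\eps\to0$ gives the optimal rate of convergence.

\begin{corollary}
\label{cor:rate}
Let $m\to\infty$ and $L/m^{1/d}\to\infty$. On the Hermitian matrices satisfying \eqref{eq:decay}, or those satisfying \eqref{eq:msdecay}, the least worst-case root mean square error of an estimate of the trace from $m$ products is
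\[
 \sqrt N\,\exp\Big(-(2+o(1))\,\mu\,\big(m/\vol(K)\big)^{1/d}\Big).
\]
\end{corollary}

By Proposition \ref{prop:color}(a), the exponent of stochastic probing with a coloring is at most $\Delta^{1/d}$ times this one.

\subsection{One Displacement without Symmetry}

Finally, we return to the setting of \cite{SSRLO}, with one displacement and no access to $B^*$. Here we determine the cost of exact computation for displacements along an axis, up to a factor that does not depend on the dimension.

\begin{theorem}
\label{thm:single}
Let $k$ and $L/k$ be large, and consider arbitrary matrices $B$ of range $k$.
\begin{itemize}
\item[(a)] For any norm and any given $p\in K_k$, the products of $B$ with at most $(2+\eps)\omega_k$ fixed vectors determine every element $B_{x,x+p}$.
\item[(b)] In the setting of \eqref{eq:clique}, a deterministic algorithm for $T_{pe_1}(B)$ needs at least $\omega(p,k)$ products with $B$ or $B^*$. If $k-p\ge C$, the products of $B$ with at most $(e+\eps)\,\omega(p,k)$ fixed vectors determine every element $B_{x,x+pe_1}$.
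\end{itemize}
\end{theorem}

In contrast, Proposition \ref{prop:color}(c) shows that colorings exceed $\omega(p,k)$ by a factor exponential in $d$.

\section{Comparisons to Other Methods}
\label{sec:compare}

Table \ref{tab:asym} collects the asymptotic costs. In particular, the displaced traces of a Hermitian matrix of range $k$ cost only a fraction $2^{1-d}$ of the least number of products that could determine the matrix.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l||c|c|}
\hline
Method & Displacements & Any norm & $L_2$ norm, $d=4$\\ \hline\hline
Any coloring & $p=0$ & $\ge1/\Delta$ & $>1.54$\\ \hline
Any coloring & all $p\in K_k$ & $\ge2^d/\Delta$ & $>24.6$\\ \hline
Recovery as in \cite{Amsel} & all $p\in K_k$ & $2^d$ & $16$\\ \hline
Any recovery method & all $p\in K_k$ & $\ge2^{d-1}$ & $\ge8$\\ \hline
Polynomial probing & all $p\in K_k$ & $1$ & $1$\\ \hline
Any deterministic algorithm & $p=0$ & $\ge1$ & $\ge1$\\ \hline
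\end{tabular}
\caption{Number of products divided by $\omega_k$, for exact computation on Hermitian matrices of range $k$, as $k\to\infty$ and $L/k\to\infty$. Colorings are required to clear distance $k$ for the listed displacements.}
\label{tab:asym}
\end{table}

Table \ref{tab:small} evaluates Theorem \ref{thm:open} in four dimensions. At $k=10$, a list of $1001$ vectors determines all $8361$ displaced traces. The greedy counts are shown for scale only, since they include wrap-around constraints that Theorem \ref{thm:open} does not face. Also, that theorem assumes exact products and no elements beyond distance $k$.

\begin{table}[htb]
\centering
\begin{tabular}{|l||r|r|r|r|r|}
\hline
$k$ & 2 & 4 & 6 & 8 & 10\\ \hline\hline
Clique bound $\omega(0,k)$ & 9 & 41 & 129 & 321 & 681\\ \hline
Monomials, all $p$, open boundaries & 15 & 70 & 210 & 495 & 1001\\ \hline
Greedy coloring of \cite{SSRLO}, $p=0$, torus & 16 & 119 & 256 & 1037 & 2220\\ \hline
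Number of displacements $|K_k|$ & 41 & 321 & 1289 & 3649 & 8361\\ \hline
\end{tabular}
\caption{Counts for the $L_1$ norm and $d=4$.}
\label{tab:small}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

For Hermitian matrices with exponential decay on large tori, the size of the clique is asymptotically the number of products that trace estimation requires. Colorings cannot reach this number when the packing density of the unit ball is less than one. Polynomial probing reaches it for every norm, without bias, and the same products give every displacement up to the probing distance.

Several questions remain. We have not optimized the thresholds on $k$ and $L/k$, and those given by our proofs are far above current lattice sizes. Experiments would be needed to learn whether low degrees already help in practice. The traces $T_p$ are the model problem of \cite{SSRLO}, and Theorem \ref{thm:variance} does not cover rough weights such as products of gauge links. Our lower bounds apply to methods that use only products and decay, and not to those that also read the elements of $A$. Finally, the exact constant is open for a single nonzero displacement, and for the trace of a matrix without symmetry.

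\begin{thebibliography}{99}
\small
\bibitem{Amsel} N.~Amsel, T.~Chen, F.~D. Keles, D.~Halikias, C.~Musco, and C.~Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.
\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol. Index coding with side information. {\em IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{BR} A.~Bernardi and K.~Ranestad. On the cactus rank of cubic forms. {\em J. Symbolic Comput.}, 50, 2013. arXiv:1110.2197.
\bibitem{CE} H.~Cohn and N.~Elkies. New upper bounds on sphere packings I. {\em Ann. of Math.}, 157, 2003.
\bibitem{CLP} E.~Croot, V.~F. Lev, and P.~P. Pach. Progression-free sets in $\Z_4^n$ are exponentially small. {\em Ann. of Math.}, 185, 2017.
\bibitem{Dumnicki} M.~Dumnicki. Cutting diagram method for systems of plane curves with base points. {\em Ann. Polon. Math.}, 90, 2007.
\bibitem{FFV} G.~Fejes T\'oth, F.~Fodor, and V.~V\'igh. The packing density of the $n$-dimensional cross-polytope. {\em Discrete Comput. Geom.}, 54, 2015.
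\bibitem{FRS} A.~Frommer, M.~Rinelli, and M.~Schweitzer. Analysis of stochastic probing methods for estimating the trace of functions of sparse symmetric matrices. arXiv:2308.07722, 2023.
\bibitem{FSS} A.~Frommer, C.~Schimmel, and M.~Schweitzer. Analysis of probing techniques for sparse approximation and trace estimation of decaying matrix functions. {\em SIAM J. Matrix Anal. Appl.}, 42, 2021.
\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1, 1995.
\bibitem{GW} S.~W. Golomb and L.~R. Welch. Perfect codes in the Lee metric and the packing of polyominoes. {\em SIAM J. Appl. Math.}, 18, 1970.
\bibitem{Hutchinson} M.~F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. {\em Commun. Stat. Simul. Comput.}, 18, 1989.
\bibitem{Hutchpp} R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff. Hutch++: Optimal stochastic trace estimation. arXiv:2010.09649, 2020.
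\bibitem{Papace} M.~Papace, A.~Frommer, J.~Jimenez-Merchan, B.~Lang, G.~Ramirez-Hidalgo, and C.~Schneider. Probing and graph coloring techniques for trace estimation in Lattice QCD. arXiv:2606.00394, 2026.
\bibitem{Paul} S.~Paul. New methods for determining speciality of linear systems based at fat points in $\mathbb P^n$. arXiv:1205.1773, 2012.
\bibitem{PT} M.~J.~D. Powell and Ph.~L. Toint. On the estimation of sparse Hessian matrices. {\em SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{HP} A.~Stathopoulos, J.~Laeuchli, and K.~Orginos. Hierarchical probing for estimating the trace of the matrix inverse on toroidal lattices. {\em SIAM J. Sci. Comput.}, 35, 2013.
\bibitem{SSRLO} H.~Switzer, A.~Stathopoulos, E.~Romero, J.~Laeuchli, and K.~Orginos. Probing for the trace estimation of a permuted matrix inverse corresponding to a lattice displacement. arXiv:2106.01275, 2021.
\bibitem{TangSaad} J.~M. Tang and Y.~Saad. A probing method for computing the diagonal of a matrix inverse. {\em Numer. Linear Algebra Appl.}, 19, 2012.
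\bibitem{WWZ} K.~Wimmer, Y.~Wu, and P.~Zhang. Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112, 2014.
\end{thebibliography}

\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the following standard fact about \emph{triangular grids}. For each $i$, let $t_{i,0},t_{i,1},\ldots$ be distinct reals. Any data at the points $(t_{1,\gamma_1},\ldots,t_{d,\gamma_d})$, where $\gamma\in\Z_{\ge0}^d$ and $|\gamma|\le r$, are interpolated by a unique polynomial of degree at most $r$. Indeed, the Newton polynomial $\prod_i\prod_{l<\gamma_i}(t_i-t_{i,l})$ is nonzero at the point $\gamma$ and vanishes at $\gamma'$ unless $\gamma'\ge\gamma$. The interpolation matrix in this basis is therefore triangular and nonsingular.

\pf{Proposition \ref{prop:color}}
(a) Let $\rho=(1-\frac{\eps}{2d})k$, so that $\omega_\rho\ge(1-\eps/2)\omega_k$. Points at mutual distances greater than $\rho$ are the centers of a packing by translates of $(\rho/2)K$. By the definition of $\Delta$, if $C$ is large, a cube of side $\lceil C\rho\rceil$ and volume $W$ holds at most $(1+\eps/2)\Delta W/\omega_\rho$ such points. In a lattice cube of this side, some color occurs at least
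\[
 \frac{\Delta W}{(1-\eps)\omega_k}\ \ge\ \frac{1-\eps/2}{1-\eps}\cdot\frac{\Delta W}{\omega_\rho}\ >\ (1+\eps/2)\frac{\Delta W}{\omega_\rho}
\]
times. So the cube contains a pair as claimed. The torus contains at least $N/(Ck)^d$ disjoint such cubes.

(b) Every integer vector of norm at most $2k-C$ is a difference of two points of $K_k$, as one sees by rounding half of it. The coloring thus separates all distinct nodes within distance $2k-C$. Now apply (a) with this distance and with $\eps/2$.

(c) Let $r=k-p$. Distinct nodes of one color are at distance greater than $r$. By (a), the number $m$ of colors satisfies $m\Delta_d\ge(1-o(1))r^d/d!$ as $r\to\infty$. Next take distinct nodes $y,y'$ of one color with $0\le y_1\le y_1'\le2p$. Then $|y_1-y_1'+p|\le p$, so their projections to the last $d-1$ coordinates are at distance greater than $r$. The same count in dimension $d-1$ gives $m\Delta_{d-1}\ge(1-o(1))(2p+1)r^{d-1}/(d-1)!$. Add the two bounds and use \eqref{eq:clique}.
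\done

\pf{Theorem \ref{thm:open}}
We may assume that $r=k-\|p\|_1\ge0$, since otherwise $T_p(B)=0$. On the triangular grid with $t_{i,l}=(|p_i|+l)^2$, choose $G$ of degree at most $r$ that equals $1$ at $\gamma=0$ and $0$ at the other points. Define
\begin{equation}
 F_{p,k}(s)=c\;G(s_1^2,\ldots,s_d^2)\prod_{i=1}^d\ \prod_{|l|\le|p_i|,\ l\ne p_i}(s_i-l),
 \label{eq:explicit}
\end{equation}
with $c$ chosen so that $F_{p,k}(p)=1$. Let $s\in\Z^d$ with $\|s\|_1\le k$. If the double product is nonzero, then for each $i$ either $s_i=p_i$ or $|s_i|>|p_i|$. Hence $\gamma_i=|s_i|-|p_i|$ defines a point of the grid, and $G$ vanishes there unless $s=p$. So \eqref{eq:filter} holds with $F=F_{p,k}$.

The degree of $F$ is at most $2r+2\|p\|_1=2k$. Therefore $T_p(B)$ is a known combination of the numbers $\sum_{x,y}x^\alpha B_{xy}y^\beta$ with $\min(|\alpha|,|\beta|)\le k$. Since $B=B^*$, each is determined by one of the given products.
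\done

\pf{Lemma \ref{lem:interp}}

\noindent$\bullet$ {\em Cells.}
Partition $\Z^d$ into \emph{cells} according to the values of $\lfloor x_i/u\rfloor$ for all $i$ and of $\lfloor(x_i-x_{i'})/u\rfloor$ for all $i<i'$. In a cube $uz+\{0,\ldots,u-1\}^d$, write $y=x-uz$. The second set of values records which of the inequalities $y_i\ge y_{i'}$ hold. Hence the cube consists of at most $d!$ cells, and on each cell $u\ge y_{\pi(1)}\ge\cdots\ge y_{\pi(d)}\ge0$ for some permutation $\pi$. In the coordinates $y_{\pi(1)}-y_{\pi(2)},\ldots,y_{\pi(d-1)}-y_{\pi(d)},y_{\pi(d)}$, the cell lies in the triangular grid $|\gamma|\le u$. So every function on a cell is a polynomial of degree at most $u$.

\noindent$\bullet$ {\em Joining cells.}
We claim that if $S$ is a union of $J$ cells, then there are $\vartheta_1,\ldots,\vartheta_J\in\R^d$ such that every function on $S$ has the form
\begin{equation}
 \sum_{j=1}^Je^{\ii\vartheta_j\cdot x}G_j(x),\qquad\deg G_j\le u.
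 \label{eq:exppoly}
\end{equation}
We use induction on $J$, the case $J=1$ being done. Two different cells are separated by a hyperplane $x_i=ul-\frac12$ or $x_i-x_{i'}=ul-\frac12$ with $l\in\Z$, and such a hyperplane splits no cell. Thus $S=S_1\cup S_2$, where $S_1,S_2$ are nonempty unions of cells and $\max_{S_1}\Lambda<\min_{S_2}\Lambda$ for a linear form $\Lambda$ with integer coefficients.

Apply the claim to $S_1$ and $S_2$ separately. For $y\in S_i$, let $f_y$ be a function on $\Z^d$ of the form \eqref{eq:exppoly}, with the frequencies of $S_i$, that equals $\delta_{xy}$ for $x\in S_i$. Form the square matrix with rows indexed by $x\in S$, whose column $y$ is $f_y(x)$ for $y\in S_1$ and $z^{\Lambda(x)}f_y(x)$ for $y\in S_2$.

Expand its determinant along the columns $S_2$. A set $X$ of $|S_2|$ rows contributes a multiple of $z^{\sum_{x\in X}\Lambda(x)}$. The exponent is largest only for $X=S_2$, where the coefficient is $\pm1$. So the determinant is a nonzero Laurent polynomial, and it is nonzero at some $z$ with $|z|=1$. For this $z$ the columns span all functions on $S$. Multiplying by $z^{\Lambda(x)}$ only shifts the frequencies of $S_2$ by a real vector, so the claim follows.

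\noindent$\bullet$ {\em Rescaling.}
Let $S$ be the union of the cubes $uz+\{0,\ldots,u-1\}^d$ that meet $\lambda K+[-1,1]^d$. Their number is asymptotic to $\vol(K)(\lambda/u)^d$ as $\lambda\to\infty$. Fix $\lambda$ so large that $S$ has $J\le(1+\eta/2)\,d!\vol(K)(\lambda/u)^d$ cells, and fix frequencies $\vartheta_j$ for $S$. These choices do not depend on $k$.

Put $h=\lceil k/\lambda\rceil$, and write $p=c+hp'$ with $c\in\{0,\ldots,h-1\}^d$. If $s=c+hs'\in K_k$ with $s'\in\Z^d$, then $s'\in\lambda K+[-1,1]^d$, and so $s'\in S$. In particular $p'\in S$. Choose the $G_j$ so that \eqref{eq:exppoly} is the indicator of $p'$ on $S$, and set
\begin{equation}
 F(s)=h^{-d}\sum_{j=1}^J\ \sum_{b\in\{0,\ldots,h-1\}^d}e^{\ii(\vartheta_j+2\pi b)\cdot(s-c)/h}\,G_j\Big(\frac{s-c}{h}\Big).
 \label{eq:rescale}
\end{equation}
The sum over $b$ vanishes unless $s\equiv c\pmod h$, and in that case $F(s)$ is the value of \eqref{eq:exppoly} at $s'$. This proves \eqref{eq:interp}. The frequencies $(\vartheta_j+2\pi b)/h$ do not depend on $p$, and their number $Jh^d$ meets the stated bound for large $k$.

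Finally, $(s-c)/h=(k/h)(s/k)-c/h$, where $k/h\le\lambda$ and $0\le c_i/h<1$. The $G_j$ range over a finite family, since $p'\in S$. Each of the $Jh^d$ terms therefore has coefficients at most $Ch^{-d}$ in the variable $s/k$.
\done

\pf{Lemma \ref{lem:seam}}
The indices in a batch are distinct modulo $R$, and distinct cuts are at least $4\kappa$ apart. So for fixed $i$ the sets $S_{j,i}$ in \eqref{eq:seam} are disjoint, which gives the last statement.

If $x+Q\subseteq D$, take the main vector $\psi_{j\alpha}$. Otherwise the cube crosses a $j$-cut in some direction $i$. It has $2\kappa+1$ nodes per side, so it lies in $S_{j,i}$. It meets at most two consecutive arcs in each direction, so the $j$-blocks that it meets have distinct labels. Take the seam vector for the batch of $j$, the index $\alpha$, the direction $i$, and the label of $D$. On the cube only the term $j$ of \eqref{eq:seam} survives, and it equals $\mathbf 1_D\psi_{j\alpha}$.
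\done

\pf{Theorem \ref{thm:exact}}
Traces with $\|p\|>k$ are zero. For $p\in K_k$, use \eqref{eq:estimator} with $t=0$, $w_j=1$, $a=\lceil\sigma u\rceil$, and $b=\lceil(1-\sigma)u\rceil$. By \eqref{eq:near} and \eqref{eq:interp}, $\langle M,B\rangle=T_p(B)$ for every $B$ of range $k$. For small $\eta$ and large $u$, \eqref{eq:count} gives (b). For (a) take $\sigma=1/2$, so that the two lists of products coincide.

For a fixed pair $(x,y)$ and a fixed $j$, at most $C$ terms of \eqref{eq:estimator} contribute to $M_{xy}$, because a translate of $Q$ meets at most $2^d$ of the $j$-blocks. The vector entries are bounded by $C$. Since $\|o\|_\infty\le Ck$, each $|c^{jDD'}_{\alpha\beta}|$ is at most $C$ times the sum of the absolute values of the coefficients of $g_j$. Summing over $j$ gives $|M_{xy}|\le C$.
\done

\pf{Theorem \ref{thm:variance}}
We write $X\lesssim Y$ for $X\le k^CY$.

\noindent$\bullet$ {\em Parameters and vectors.}
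Choose $\eta>0$ with $(1+\eta)^{2d+3}\le1+\eps$, and put
\[
 k_1=(1+\eta)k,\qquad d_2=d(d+1)/2,\qquad \ell=e^{\mu\eta k/d_2},\qquad t=\lceil2d_2/\eta\rceil.
\]
Choose $u$ so large that $a=b=\lceil(u+t)/2\rceil$ satisfies $(a+d)/u\le(1+\eta)/2$. Carry out the construction of Section \ref{subsec:alg} with $k_1$ in place of $k$. By \eqref{eq:count}, for large $k$,
\[
 |V_a|+1\le(1+\eta)^{2d+2}\omega_k+1\le(1+\eps)\omega_k.
\]

In \eqref{eq:chirp}, take each $\theta_i$ uniform modulo $L$ and each $\tau_{ii'}$ uniform on $\{0,\ldots,\lceil L/\ell\rceil-1\}$. Let $z$ have entries uniform on $\{\pm1,\pm\ii\}$. All these choices are independent. The probing vectors are the entrywise products $\zeta\odot v$ for $v\in V_a\cup\{z\}$. They give $B'v=\overline\zeta\odot B(\zeta\odot v)$, and likewise $(B')^*v$.

Write $\chi(l)=e^{2\pi\ii l/L}$ and $\Phi(s,x)=\sum_{i\le i'}\tau_{ii'}(s_ix_{i'}+s_{i'}x_i)$. Then $\varphi(x+s)-\varphi(x)=\varphi(s)+\Phi(s,x)$. Hence, for $p\in K_k$,
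\begin{equation}
 B'_{x,x+s}=\chi\big(\varphi(s)+\Phi(s,x)\big)B_{x,x+s},\qquad w(x)=\chi\big(-\varphi(p)-\Phi(p,x)\big).
 \label{eq:phases}
\end{equation}

\noindent$\bullet$ {\em The estimator.}
On each $j$-block, let $w_j$ be the polynomial of degree at most $t$ that interpolates $w$ on the triangular grid $\|x^{(j)}\|_1\le t$. Since $\tau_{ii'}<L/\ell$, the function $w$ is a plane wave whose frequency has size at most $Ck/\ell$. Blocks have sides at most $Ck$. So on a block, $w$ differs from its Taylor polynomial of degree $t$ by at most $(Ck^2/\ell)^{t+1}$. Interpolation reproduces that polynomial, and the Lagrange basis polynomials are at most $Ck^t$ on the block. Therefore
\begin{equation}
 |w_j(x)-w(x)|\lesssim\ell^{-t}\qquad\text{for all } x \text{ and } j.
 \label{eq:taylor}
\end{equation}

Apply \eqref{eq:estimator} to $B'$ with these weights to obtain $\langle M,B'\rangle$. Define a known matrix $E$ of range $k_1$ by
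\[
 E_{x,x+s}=\sum_j\big(w_j(x)-w(x)\big)F_j(s),\qquad s\in K_{k_1}.
\]
By \eqref{eq:near}, \eqref{eq:interp}, and \eqref{eq:weight},
\[
 \langle M,B'\rangle=T_p(B)+\langle E,B'\rangle+Z,\qquad Z=\sum_{s\in\LL,\ \|s\|>k_1}\ \sum_xM_{x,x+s}B'_{x,x+s}.
\]
We set $\widehat T_p=\langle M,B'\rangle-z^*E^TB'z$. Its error is $Y+Z$, where $Y=\langle E,B'\rangle-z^*E^TB'z$.

\noindent$\bullet$ {\em The near terms.}
Given $\theta$ and $\tau$, the number $z^*E^TB'z$ is Hutchinson's estimate of the trace of $E^TB'$, which is $\langle E,B'\rangle$. So $Y$ has conditional mean zero and conditional variance at most $\|E^TB'\|_F^2\le\|E\|_2^2\|B\|_F^2$. Each row and column of $E$ has at most $|K_{k_1}|$ nonzero elements, so \eqref{eq:taylor} and Lemma \ref{lem:interp} give $\|E\|_2\lesssim\ell^{-t}\le e^{-2\mu k}$. Under \eqref{eq:msdecay} we have $\|B\|_F^2\le CN$. Hence
\begin{equation}
 (\EE|Y|^2)^{1/2}\lesssim\sqrt N\,e^{-2\mu k}.
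 \label{eq:Y}
\end{equation}

\noindent$\bullet$ {\em The mean of the far terms.}
Each coefficient $c^{jDD'}_{\alpha\beta}$ is a linear combination of the values of $w$ at the interpolation nodes in $D$, with nonrandom coefficients of size $\lesssim1$. A block $D$ that contributes to $M_{x,x+s}$ either contains $x$ or meets $x+s+Q$. There are at most $C$ contributions for each $j$. With $Q'=\{-7R\kappa,\ldots,7R\kappa\}^d$, we can therefore write
\[
 M_{x,x+s}=\sum_{o\in Q'\cup(s+Q')}c(x,s,o)\,w(x+o),
\]
where the $c(x,s,o)$ are nonrandom and $|c(x,s,o)|\lesssim1$. By \eqref{eq:phases},
\begin{equation}
\begin{split}
 Z&=\sum_{\|s\|>k_1}\ \sum_o\chi\big(\varphi(s)-\varphi(p)-\Phi(p,o)\big)\,X_{s,o},\\
 X_{s,o}&=\sum_xc(x,s,o)\,B_{x,x+s}\,\chi\big(\Phi(s-p,x)\big).
\end{split}
\label{eq:Zsum}
\end{equation}
Each term depends on $\theta$ only through the factor $\chi(\theta\cdot(s-p))$. This factor has mean zero, because $s\ne p$ in $\LL$. Thus $\EE Z=0$, and $\widehat T_p$ is unbiased for every $B$.

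\noindent$\bullet$ {\em The variance of the far terms.}
Fix $s$ and $o$. Let $s'\ne0$ be a shortest integer representative of $s-p$, so that $\|s'\|\le2\|s\|$. Put $a_x=c(x,s,o)B_{x,x+s}$.

Suppose first that the $\tau_{ii'}$ were uniform modulo $L$. Then $\EE\chi(\Phi(s',y))$ would be the indicator of the subgroup
\[
 G=\{y\in\LL:\ s'_iy_{i'}+s'_{i'}y_i\equiv0\!\!\pmod L\ \text{ for all } i\le i'\}.
\]
The second moment of $X_{s,o}$ would be the sum of $|\sum_{x\in U}a_x|^2$ over the cosets $U$ of $G$, which is at most $|G|\sum_x|a_x|^2$. To bound $|G|$, pick $i$ with $s'_i\ne0$. The equation $2s'_iy_i\equiv0$ has at most $2|s'_i|$ solutions. Given $y_i$, each other coordinate has at most $|s'_i|$ possible values. So $|G|\le C\|s\|^d$.

The actual distribution of $\tau$ has density at most $\ell^{d_2}$ with respect to the uniform one. Under \eqref{eq:msdecay} it follows that
\[
 \EE|X_{s,o}|^2\lesssim\ell^{d_2}\,\|s\|^d\,Ne^{-2\mu\|s\|}.
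\]
There are at most $Ck^d$ values of $o$ for each $s$. Minkowski's inequality applied to \eqref{eq:Zsum} gives
\[
 (\EE|Z|^2)^{1/2}\lesssim\ell^{d_2/2}\sqrt N\sum_{s\in\Z^d,\ \|s\|>k_1}\|s\|^{d/2}e^{-\mu\|s\|}
 \lesssim\ell^{d_2/2}\sqrt N\,e^{-\mu k_1}=\sqrt N\,e^{-\mu(1+\eta/2)k}.
\]
Together with \eqref{eq:Y}, this bounds the root mean square error by $\sqrt Ne^{-\mu k}$ for large $k$.
\done

\pf{Theorem \ref{thm:exactlower}}
Run the algorithm on the zero matrix and record its vectors. Any matrix that gives zero in all these products leads to the same output.

In the Hermitian case, suppose there are fewer than $|K_{k/2}|$ vectors. Choose $f\ne0$ supported on $K_{k/2}$ and orthogonal to them. Then $ff^*$ has range $k$, gives zero products, and has positive trace. This is a contradiction.

In the general case, put $\rho=(m/\vol(K))^{1/d}+C$ and $\rho'=(m'/\vol(K))^{1/d}+C$, with $C$ so large that $|K_\rho|>m$ and $|K_{\rho'}|>m'$. Choose $g\ne0$ supported on $K_\rho$ and orthogonal to the vectors applied to $B$. Choose $f\ne0$ supported on $K_{\rho'}$ and orthogonal to those applied to $B^*$. Then $B=fg^*$ gives zero products. If $\rho+\rho'\le k$, it has range $k$, and since $L/k$ is large there is no wrap-around. As Laurent polynomials in $d$ variables,
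\[
 \sum_{p\in K_k}T_p(B)z^p=\Big(\sum_xf_xz^{-x}\Big)\Big(\sum_y\overline{g_y}z^y\Big)\ne0.
\]
So some displaced trace is nonzero, again a contradiction. Hence $\rho+\rho'>k$.
\done

\pf{Theorem \ref{thm:minimax}}
We use the integration by parts behind the van Trees inequality \cite{GL}, in a direction that the algorithm cannot observe.

\noindent$\bullet$ {\em A random matrix.}
Let $k_2=(1-\frac{\eps}{2d})k$ and $\sigma=e^{-\mu k_2}/2$. The Hermitian matrices of range $k_2$ form a real vector space. As coordinates $b_1,\ldots,b_n$, take the diagonal elements and the real and imaginary parts of one element from each symmetric pair. Here $n\le N(Ck)^d$. Draw the coordinates independently with density $\sigma^{-1}\cos^2(\pi b/(2\sigma))$ on $[-\sigma,\sigma]$. Every resulting matrix satisfies \eqref{eq:decay}. It suffices to bound the mean square error averaged over this distribution, and for that we may fix the seed. We may also take $\widehat T$ to be real.

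Condition on the record $\mathcal R$ of all vectors and products. The matrices consistent with it form an affine space. The conditional density $\varrho$ on that space is proportional to the restriction of the original density. This follows from Fubini's theorem by induction on the number of products, since each new product is a fixed linear function of $B$ once the earlier ones are given.

\noindent$\bullet$ {\em An unobserved direction.}
For large $k$ we have $|K_{k_2/2}|>(1-\eps)\omega_k$. The torus contains $n_0\ge N/(Ck)^d$ disjoint translates of $K_{k_2/2}$. On each, choose a unit vector $f$ orthogonal to all the probing vectors, and let $H$ be the sum of the matrices $ff^*$. Then $H$ is Hermitian of range $k_2$ and annihilates every probing vector, so it is parallel to the affine space. Its coordinates satisfy $|H_i|\le1$, and $T_0(H)=n_0$.

\noindent$\bullet$ {\em Integration by parts.}
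Let $\partial$ denote the derivative in the direction $H$. On each line in that direction, $\varrho$ has compact support and a Lipschitz derivative. The output $\widehat T$ is constant on the affine space. Hence
\[
 \int(\widehat T-T_0)\,\partial\varrho=n_0,\qquad\int\partial^2\varrho=0.
\]
Where $\varrho>0$ we have $(\partial\varrho)^2/\varrho=\partial^2\varrho-\varrho\,\partial^2\log\varrho$, and
\[
 -\partial^2\log\varrho=\frac{\pi^2}{2\sigma^2}\sum_iH_i^2\sec^2\frac{\pi b_i}{2\sigma}\ \le\ I:=\frac{\pi^2}{2\sigma^2}\sum_i\sec^2\frac{\pi b_i}{2\sigma}.
\]
By the Cauchy--Schwarz inequality,
\[
 n_0\le\EE\big[(\widehat T-T_0)^2\mid\mathcal R\big]^{1/2}\ \EE[I\mid\mathcal R]^{1/2}.
\]
This bound no longer involves $H$. Take expectations, apply Cauchy--Schwarz again, and use $\EE I=n\pi^2/\sigma^2$. We obtain
\[
 \EE(\widehat T-T_0)^2\ge\frac{n_0^2\sigma^2}{\pi^2n}\ge\frac{N}{(Ck)^{3d}}\,e^{-2\mu k_2}.
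\]
For large $k$ this exceeds $Ne^{-2\mu k}$.
\done

\pf{Theorem \ref{thm:single}}

\noindent$\bullet$ {\em From translates to vectors.}
Suppose that $F=\sum_{j<n}F_j$ is the indicator of the displacement $p$ on $K_k$, and that the translates of each $F_j$ are spanned by $q$ functions $f_{j\alpha}$. Build the list of Section \ref{subsec:blocks} from these functions, with the least $\kappa$ for which $K_k\subseteq Q$.

Fix $x$ and a $j$-block $D$. For $y=x+s\in D$ with $s\in Q$, the difference $s-y^{(j)}$ is constant. So on this set $F_j(s)$ is a fixed combination of the $\psi_{j\alpha}(y)$. Summing over $D$ and $j$ and using Lemma \ref{lem:seam}, we get a combination $v$ of listed vectors with $v(x+s)=F(s)$ for all $s\in Q$. Then $(Bv)_x=B_{x,x+p}$. Thus $q(n+d2^d\lceil n/R\rceil)$ products suffice.

To bound $q$, give each variable a positive weight. Suppose that all monomials of a polynomial $g$ have weighted degree at most $2W$. In each monomial $x^\alpha y^\beta$ of $g(y-x)$, one of $\alpha,\beta$ has weighted degree at most $W$. As in \cite{BR}, the real translates of $g$ therefore span a space of dimension at most
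\begin{equation}
 2\,\#\{\alpha\in\Z_{\ge0}^d:\ \alpha\text{ has weighted degree at most }W\}.
 \label{eq:translates}
\end{equation}
This dimension does not change under an invertible affine substitution or multiplication by a plane wave.

\noindent$\bullet$ {\em Part (a).}
Use Lemma \ref{lem:interp} and unit weights, so that $q\le2(u/2+d)^d/d!$. As in \eqref{eq:count}, the list has at most $2(1+\eta)^2(1+2d/u)^d\omega_k$ vectors. Take $\eta$ small and $u$ large.

\noindent$\bullet$ {\em Part (b), upper bound.}
Let $r=k-p$. Fix an integer $h$ with $d2^d\le\eta h^d$. Write $p=c+hp'$ with $0\le c<h$, and put $k'=\lfloor k/h\rfloor+1$ and $r'=k'-p'\le r/h+2$. If $s=ce_1+hs'\in K_k$ with $s'\in\Z^d$, then $\|s'\|_1\le k'$. Let $g=F_{p'e_1,k'}$ be the polynomial \eqref{eq:explicit}. Then
\[
 F(s)=h^{-d}\sum_{b\in\{0,\ldots,h-1\}^d}e^{2\pi\ii b\cdot(s-ce_1)/h}\,g\Big(\frac{s-ce_1}{h}\Big)
\]
is the indicator of $pe_1$ on $K_k$. With $n=R=h^d$, the list has at most $(1+\eta)h^dq$ vectors.

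By \eqref{eq:explicit}, $g$ has total degree at most $2k'$, and degree at most $2r'$ in the last $d-1$ variables. Give the first variable weight $\lambda\in(0,1]$ and the others weight $1$. The weighted degree of $g$ is then at most $2\lambda k'+2(1-\lambda)r'=2(r'+\lambda p')$. Put $\rho=r'+d$. The unit cubes based at the exponents counted in \eqref{eq:translates} lie in the simplex of weighted degree at most $\rho+\lambda p'$. Comparing volumes,
\[
 q\le\frac{2}{d!}\cdot\frac{(\rho+\lambda p')^d}{\lambda}.
\]
We distinguish two cases, and use $(1+\frac1{d-1})^{d-1}\le e$ in both.
\begin{itemize}
\item[(i)] If $(d-1)p'\le\rho$, take $\lambda=1$. Then $(\rho+p')^d\le\rho^d+dp'(\rho+p')^{d-1}\le\rho^d+edp'\rho^{d-1}$.
\item[(ii)] Otherwise take $\lambda=\rho/((d-1)p')$. Then $(\rho+\lambda p')^d/\lambda=d(1+\frac1{d-1})^{d-1}p'\rho^{d-1}\le edp'\rho^{d-1}$.
\end{itemize}
In both cases $q\le e(\rho^d+2dp'\rho^{d-1})/d!$. Since $hp'\le p$ and $h\rho\le r+h(d+2)$, we get
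\[
 h^dq\le(e+o(1))\Big(\frac{r^d}{d!}+\frac{2p\,r^{d-1}}{(d-1)!}\Big)=(e+o(1))\,\omega(p,k)
\]
as $r\to\infty$, uniformly in $p$. Now take $\eta$ small.

\noindent$\bullet$ {\em Part (b), lower bound.}
We order a clique so that the triangular rank argument of index coding \cite{BBJK} applies. Let $\Gamma_0$ be the set counted by $c_d(r)$, with center $0$ for even $r$ and centers $0,e_2$ for odd $r$. It has diameter at most $r$. It meets $c_{d-1}(r)$ lines parallel to $e_1$, each in an interval. So $\Gamma=\Gamma_0+\{0,\ldots,2p\}e_1$ has exactly $\omega(p,k)$ points.

List these points as $x_i=y_i+t_ie_1$, with $y_i\in\Gamma_0$ and $0\le t_1\le t_2\le\cdots\le2p$. For $j\le i$,
\[
 \|x_j+pe_1-x_i\|_1\le\|y_j-y_i\|_1+|p-(t_i-t_j)|\le r+p=k.
\]
Hence every matrix supported on the positions $(x_i,x_j+pe_1)$, $j\le i$, has range $k$. On this space of matrices, $T_{pe_1}$ is the sum of the elements with $i=j$.

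Run the algorithm on the zero matrix, and suppose that it makes $m$ products in total. If it is correct, $T_{pe_1}$ vanishes on every matrix in the space that gives zero in these products. So on this space $T_{pe_1}$ is a linear combination of the entries of the $m$ columns $Bv$ or rows $v^*B$. That is, it equals $\langle M,\cdot\rangle$ for some $M$ of rank at most $m$. Then $M_{x_i,\,x_j+pe_1}=\delta_{ij}$ for $j\le i$. This submatrix is triangular with unit diagonal, so $m\ge\omega(p,k)$.
\done

\end{document}
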